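# Sharp Sample Complexity for Tensor-on-Tensor Regression with Tensor Train Decomposition Below the RIP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor-on-tensor (ToT) regression, each covariate produces a whole tensor of responses. Existing guarantees for the tensor train (TT) model rest on the restricted isometry property (RIP) and require as many samples as for a scalar response. This paper determines how many samples the responses save. Let $p$ be the number of degrees of freedom on the covariate side, $k$ the TT rank between covariates and responses, and $d$ a lower bound on the mode sizes. A generic coefficient tensor has a recovery threshold between $p/k$ and $\lceil\frac{d^2}{d^2-1}\cdot\frac pk\rceil$, and one further sample gives uniqueness. The constant $d^2/(d^2-1)\le4/3$ is optimal, and the threshold equals $p/k$ when the ranks are equal. The saving survives noise. For a well-conditioned tensor with $N$ covariate modes of size $d$ and ranks $r$, least squares attains the known error bound from $Ndr$ samples up to logarithms, provided the signal is strong enough. The RIP cannot hold below order $Ndr^2$. Finally, iterative hard thresholding (IHT) with a tangent space projection converges locally at a linear rate at the smaller sample size.

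## I. Introduction

ToT regression [2], [3] predicts one multiway array from another, with applications in neuroimaging, facial attribute prediction and relational data analysis. One observes $m$ covariates in $\mathbb R^{d_1\times\cdots\times d_N}$ and their responses in $\mathbb R^{d_{N+1}\times\cdots\times d_{N+M}}$. Vectorizing and stacking them as rows gives

$$Y=BX^\star+E,\qquad B\in\mathbb R^{m\times D},\quad X^\star\in\mathbb R^{D\times Q},\tag{1}$$

where $D=d_1\cdots d_N$, $Q=d_{N+1}\cdots d_{N+M}$, and $E$ is noise. The matrix $X^\star$ is the $N$-th unfolding of a coefficient tensor of order $N+M$. We identify tensors with this unfolding throughout.

The TT format [5] makes the model manageable by writing

$$X(s_1,\dots,s_{N+M})=X_1(s_1)X_2(s_2)\cdots X_{N+M}(s_{N+M}),\tag{2}$$

with $X_i(s_i)\in\mathbb R^{r_{i-1}\times r_i}$ and $r_0=r_{N+M}=1$. Let $\mathbb X_{\boldsymbol r}$ be the set of such tensors. Qin and Zhu [1] analyzed the problem

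$$\min_{X\in\mathbb X_{\boldsymbol r}}\ g(X)=\frac1{2m}\|BX-Y\|_F^2.\tag{3}$$

For mode sizes $d$, ranks $r$ and noise variance $\gamma^2$, they bound the squared error by $O(\gamma^2(N+M)dr^2\log(N+M)/m)$ once $m\gtrsim Ndr^2\log(Nr)$. This sample size comes from applying the scalar-response RIP [6] to each column of $X$. The theory for the Tucker format [4] rests on a similar condition.

The response modes therefore do not lower the required $m$, although every sample supplies $r_N$ linearly independent responses. We ask: *can responses replace samples, and at what rate?*

Counting equations does not settle this, because all responses in a sample share one covariate. General results on recovery from algebraic varieties [7], [8] need measurements chosen independently of each other, so they use one equation per sample. The count can also be wrong. With $d_1\times2$ covariates, three responses and TT ranks $(5,3)$, it predicts $5(d_1+1)/3$ samples. We will see that all $2d_1$ are needed.

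**Table I.** Sample sizes for mode sizes $d$, ranks $2\le r\le d$, order $N\ge3$ and condition number $\kappa$.

| Task | Earlier sufficient size | Sufficient (this paper) | Necessary (this paper) |
|---|---|---|---|
| Exact recovery of a generic $X^\star$ | order $Ndr^2$ [1], [8] | $d+(N-1)(d-1)r+1$ | $d+(N-1)(d-1)r$ |
| Isometry around $X^\star$ | $Ndr^2\log(Nr)$ [1] | $\kappa^2Ndr$, up to logarithms | order $\kappa^2Ndr$ in the worst case, for $\kappa^2\lesssim r$ |

**Our contributions:** Put

$$k=r_N,\qquad n_i=r_{i-1}d_i,\qquad w_i=n_i-r_i,\qquad p=kn_N+\sum_{i<N}w_ir_i.\tag{4}$$

The number $p$ is the dimension of the model once the row space of $X^\star$ is known.

**Statistical Guarantees.** We determine the number of noiseless samples that an arbitrary $X^\star$ needs for well-posed recovery, up to an additive $k$ (Theorem 1). For generic $X^\star$ we determine it up to one sample. We then prove that the count $p/k$ is correct within the optimal factor $d^2/(d^2-1)$, for all orders and ranks (Theorem 2). For noisy data we replace the RIP by an isometry anchored at $X^\star$ (Theorem 3). It yields the error bound of [1] with about $r/\kappa^2$ times fewer samples (Theorem 4).

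**Algorithmic Guarantees.** At the same sample size, IHT with a tangent space projection converges linearly from a neighborhood of inverse polynomial relative radius (Theorem 5).

Several earlier ideas enter the analysis. That the rank of the responses can reduce the number of measurements is known in joint sparse recovery as rank awareness [9]. For $N=2$, the derivative of our measurement map reduces to the bridge graph map of Gesmundo, Lysikov and Steffan [10], and our extremal examples are rank defects of the kind they found. Theorem 2 uses Schofield's theory of general quiver representations [11]. Reineke [12] used the same numerical criterion to construct expanders, and Derksen and Makam [13] applied quivers to sample size thresholds for matrix normal models. Theorem 3 uses the chaos bound of [14], which [15] applied to repeated block diagonal matrices. The main new steps are Lemma 1, which shows that rank defects do not accumulate along the train, and Lemmas 2 and 3, which cover TT tensors in the spectral norm.

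**Notations.** We assume $N\ge2$, $M\ge1$ and $d_i\ge2$, and write $D_i=d_1\cdots d_i$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. *Generic* means outside a Lebesgue null set of the factors in (2), or of the entries of $B$. The constants $c,C$ and those in $\lesssim$ depend at most on the subgaussian norm of the covariates.

## II. Statistical Guarantees for TT-ToT Regression

### A. Tensor Train Decomposition

We recall standard facts from [5], [16]. Let $X^{\langle i\rangle}$ be the unfolding whose rows are indexed by the first $i$ modes. Then $X\in\mathbb X_{\boldsymbol r}$ if and only if $\operatorname{rank}X^{\langle i\rangle}\le r_i$ for all $i$. We assume that $X^\star$ has ranks exactly $\boldsymbol r$, which forces

$$r_i\le d_ir_{i-1},\qquad r_{i-1}\le d_ir_i.\tag{5}$$

Near $X^\star$, the set $\mathbb X_{\boldsymbol r}$ is a smooth manifold whose tangent vectors lie in $\mathbb X_{2\boldsymbol r}$.

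Every $X\in\mathbb X_{\boldsymbol r}$ has *nested frames*

$$U_0=1,\qquad U_i=(U_{i-1}\otimes I_{d_i})L_i,\qquad L_i\in\mathbb R^{n_i\times r_i},\quad L_i^\top L_i=I,\tag{6}$$

such that the range of $U_i$ contains the columns of $X^{\langle i\rangle}$. If some ranks of $X$ are deficient, one enlarges the column spaces from left to right.

Let $\underline\sigma_i$ be the $r_i$-th singular value of $X^{\star\langle i\rangle}$. Set $\underline\sigma=\min_i\underline\sigma_i$ and $\kappa=\max_i\|X^{\star\langle i\rangle}\|/\underline\sigma$.

### B. Exact Recovery

Let the columns of $V\in\mathbb R^{Q\times k}$ be an orthonormal basis of the row space of $X^\star$. Then $X^\star V$ is a tensor of order $N+1$ with last mode of size $k$. For a subspace $K\subseteq\mathbb C^k$, let $\beta_i(K)$ be the drop in the rank of its $i$-th unfolding when the last mode is restricted to $K$. In particular, $\beta_N(K)=k-\dim K$. Define

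$$\mu(X^\star)=n_N+\max_{K\ne\mathbb C^k}\frac{\sum_{i<N}w_i\,\beta_i(K)}{\beta_N(K)}.\tag{7}$$

This counts the parameters that are invisible to the responses in $K$, per remaining response. Taking $K=0$ shows that $\mu(X^\star)\ge p/k\ge k$.

**Theorem 1** (Arbitrary coefficients). *Let $X^\star$ have TT ranks $\boldsymbol r$.*

1. *If $m<\mu(X^\star)$, then every $B$ annihilates a nonzero tangent vector at $X^\star$.*
2. *If $m>\mu(X^\star)+k-1$, then a generic $B$ is injective on the tangent space, and $X^\star$ is the only solution of $BX=BX^\star$ in $\mathbb X_{\boldsymbol r}$.*

Section V contains the proof. In the first case, no bound $\|X-X^\star\|_F\le C\|BX-BX^\star\|_F$ holds, even locally. For generic coefficients we can say much more.

**Theorem 2** (Generic coefficients). *Let $d=\min_{2\le i\le N}d_i$. The integer $m_0=\lceil\mu(X^\star)\rceil$ is the same for all generic $X^\star$, and*

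$$\frac pk\le m_0\le\Big\lceil\frac{d^2}{d^2-1}\cdot\frac pk\Big\rceil.\tag{8}$$

1. *If $m<m_0$, then for every $B$ and generic $X^\star$, the equation $BX=BX^\star$ has infinitely many solutions in $\mathbb X_{\boldsymbol r}$.*
2. *For generic $(B,X^\star)$, it has finitely many solutions if $m=m_0$, and only one if $m>m_0$.*
3. *If $k$ divides $r_i$ for every $i<N$ with $w_i>0$, then $m_0=p/k$.*
4. *For each $d\ge2$, the constant $d^2/(d^2-1)$ in (8) cannot be decreased.*

Section VI contains the proof. Up to rounding, a sample with $k$ independent responses is thus worth at least $3k/4$ generic scalar measurements, however long the train is. Part 3 covers the common rank profile $r_i=\min\{D_i,r\}$, $i\le N$. It also gives the first row of Table I.

### C. Stable Recovery

For a matrix $H$, let $[H]_\tau$ be obtained by replacing each singular value $\sigma$ with $\min\{\sigma,\tau\}$. Thus

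$$[H]_\tau=H(I-\Phi),\qquad 0\preceq\Phi\preceq I,\qquad \operatorname{rank}\Phi\le\|[H]_\tau\|_F^2/\tau^2,\tag{9}$$

where $\Phi$ is supported on the right singular vectors with $\sigma>\tau$. For $\tau\ge\|X^\star\|$, define

$$\Lambda=\sum_{i=1}^N n_i\frac{\tau^2}{\underline\sigma_i^2}.$$

With $\tau=\|X^\star\|$, mode sizes at most $d$ and ranks at most $r$, we have $\Lambda\le\kappa^2Ndr$.

**Theorem 3** (Anchored isometry). *Let $B$ have independent subgaussian entries with mean zero and variance one. Fix $X^\star$, $\tau\ge\|X^\star\|$ and $\delta\in(0,1)$, and suppose that*

$$m\ge C\delta^{-2}\Lambda\log(2\Lambda)\log^2(2k).\tag{10}$$

*With probability at least $1-2e^{-c\delta^2m}$, every $H=X-X^\star$ with $X\in\mathbb X_{\boldsymbol r}$ satisfies*

$$(1-\delta)\|[H]_\tau\|_F^2\le\frac1m\|B[H]_\tau\|_F^2\le(1+\delta)\|[H]_\tau\|_F^2.\tag{11}$$

Section VII contains the proof. When $\|X-X^\star\|\le\tau$, (11) is the usual isometry. For all other $X$, it still bounds $\|BH\|_F$ from below, since $\|BH\|_F\ge\|B[H]_\tau\|_F$ by (9).

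The following example shows that $\Lambda$ cannot be replaced by a smaller order of magnitude. Let $N\ge3$ and $M=1$, with mode sizes $d$ and ranks $r\le d$. Fix an integer $1\le j\le r/2$. Take $X^\star=x\otimes e_1+X'$, where $x$ and $X'$ use disjoint indices in the first mode and $X'$ uses the responses $2,\dots,r$. Their first $N-1$ ranks are $j$ and $r-j$, respectively, and their factors are as follows.

- Both first factors have orthonormal columns.
- All slices of factors $2,\dots,N-1$ are orthogonal matrices divided by $\sqrt d$.
- The last factor of $x$ is a $j\times d$ matrix with orthonormal rows.
- The $N$-th factor of $X'$ has two nonzero slices, $[I\ \,0]/\sqrt2$ and $[0\ \,I]/\sqrt2$, of size $(r-j)\times(r-1)$.

The unfoldings are block diagonal. Their nonzero singular values lie in $[1/\sqrt2,1]$, except for one equal to $\sqrt j$. Hence $\kappa^2\asymp j$, and $\Lambda\asymp jNdr$ for $\tau=\|X^\star\|$. Discarding the first response gives $\mu(X^\star)\ge j\sum_{i<N}w_i\gtrsim jNdr$. By Theorem 1, (11) requires $m\gtrsim\Lambda$. The case $j=\lfloor r/2\rfloor$ also shows that the RIP on $\mathbb X_{2\boldsymbol r}$ requires $m\gtrsim Ndr^2$.

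We now turn to (3). Put $\bar p=\log(N+M)\sum_{i=1}^{N+M}n_ir_i$.

**Theorem 4** (Upper bound for least squares). *Let $B$ be as in Theorem 3, and let $E$ be independent of $B$ with i.i.d. $\mathcal N(0,\gamma^2)$ entries. Suppose that $\tau\ge\max\{\|X^\star\|,C\gamma\}$ and that (10) holds with $\delta=1/2$. With probability at least $1-2e^{-cm}-3e^{-\bar p}$, every $\widehat X\in\mathbb X_{\boldsymbol r}$ with $g(\widehat X)\le g(X^\star)$ satisfies*

$$\|[\widehat X-X^\star]_\tau\|_F\le C\gamma\sqrt{\bar p/m}.\tag{12}$$

*If the right-hand side is less than $\tau$, then it also bounds $\|\widehat X-X^\star\|_F$.*

Section VIII contains the proof. The right-hand side of (12) is the error bound of [1], which holds there for every conditioning and noise level. Theorem 4 shows that it needs only $\kappa^2Ndr$ samples, up to logarithms, whenever $\gamma$ and the bound itself are $O(\|X^\star\|)$.

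## III. Optimization Method for TT-ToT Regression

Let $\mathcal P_X$ be the orthogonal projection onto the tangent space at $X$, and let $\mathrm{SVD}^{tt}_{\boldsymbol r}$ denote the TT-SVD. We use the following standard Riemannian form of IHT (see, e.g., [18]):

$$X^{(t+1)}=\mathrm{SVD}^{tt}_{\boldsymbol r}\big(X^{(t)}-\mathcal P_{X^{(t)}}\nabla g(X^{(t)})\big).\tag{13}$$

**Theorem 5** (Local convergence). *Let $B$ and $E$ be distributed as in Theorem 4, and let (10) hold with $\tau=\|X^\star\|$ and $\delta=1/20$. Put $R=c\,\underline\sigma/((N+M)\sqrt k)$, and assume $\gamma\sqrt{\bar p/m}\le cR$. With probability at least $1-3e^{-cm}-3e^{-\bar p}$, every $X^{(0)}\in\mathbb X_{\boldsymbol r}$ with $\|X^{(0)}-X^\star\|_F\le R$ yields*

$$\|X^{(t)}-X^\star\|_F\le2^{-t}\|X^{(0)}-X^\star\|_F+C\gamma\sqrt{\bar p/m}.$$

Section IX contains the proof. The result is local: we do not provide an efficient initialization at this sample size.

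## IV. Conclusion

For generic TT coefficients, $k$ independent responses divide the required number of samples by $k$, within an optimal factor of at most $4/3$. For well-conditioned coefficients, the saving extends to noisy least squares and to local optimization, in a range where the RIP is false. It remains open whether the logarithms in (10) can be removed, and how much of the saving an efficient algorithm can obtain without a good initial point.

# Supplementary Material

## V. Proof of Theorem 1

**Reduction to $Q=k$.** The maps $X\mapsto XV$ and $X_0\mapsto X_0V^\top$ preserve the respective rank constraints. A tangent vector at $X^\star V$ that $B$ annihilates therefore gives one at $X^\star$.

Conversely, suppose that $BX^\star$ has rank $k$, as it does for generic $B$ when $m\ge k$. Every solution $X$ then has the row space of $X^\star$, so $X=XVV^\top$. If $H$ is tangent at $X^\star$, the columns of $H(I-VV^\top)$ lie in the column space of $X^\star$, on which $B$ is injective. Thus $BH=0$ implies $H=HVV^\top$. We may therefore assume $Q=k$.

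**The tangent space.** Let $\mathsf U_i$ be the column space of $X^{\star\langle i\rangle}$, with $\mathsf U_0=\mathbb R$. For $i<N$, let $\mathsf W_i$ be the orthogonal complement of $\mathsf U_i$ in $\mathsf U_{i-1}\otimes\mathbb R^{d_i}$. Let $\mathsf W_N=\mathsf U_{N-1}\otimes\mathbb R^{d_N}$. These spaces have dimensions $w_i$ and $n_N$, respectively.

Complexify all spaces, and let $\mathsf R_i\subseteq\mathbb C^{D/D_i}\otimes\mathbb C^k$ be the row space of $X^{\star\langle i\rangle}$. By [16], the tangent space is

$$\mathsf T=\bigoplus_{i=1}^N\mathsf W_i\otimes\mathsf R_i.$$

For $K\subseteq\mathbb C^k$ with annihilator $K^0$, put

$$\mathsf S_i=\mathsf R_i\cap(\mathbb C^{D/D_i}\otimes K^0).\tag{14}$$

This is the kernel of restriction to $K$, so $\dim\mathsf S_i=\beta_i(K)$. The spaces $\mathsf W_i\otimes\mathbb C^{D/D_i}$ are independent. Hence the tangent vectors that vanish on $K$ form the space $\mathsf T(K)=\bigoplus_i\mathsf W_i\otimes\mathsf S_i$. With $s=\beta_N(K)\ge1$,

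$$\dim\mathsf T(K)=sn_N+\sum_{i<N}w_i\beta_i(K)\le s\,\mu(X^\star),\tag{15}$$

with equality for a maximizer in (7). Since $\dim\mathsf T(K)\le sD$, we also get $\mu(X^\star)\le D$.

**Part 1.** The matrix $B$ maps $\mathsf T(K)$ into a space of dimension $ms$. For a maximizing $K$, this map has a nonzero kernel. Taking a real or imaginary part gives a real tangent vector in the kernel.

**Part 2.** Fix a real subspace $K$ of codimension $s$, and consider the tensors $X\in\mathbb X_{\boldsymbol r}$ that agree with $X^\star$ on $K$. The range of the frame $U_i$ of $X$ must contain a fixed subspace of dimension $r_i-\beta_i(K)$. Given $U_{i-1}$, this range varies in a Grassmannian of dimension $\beta_i(K)w_i$. Given $U_{N-1}$, the restriction of $X$ to $K^\perp$ has $sn_N$ parameters. These tensors therefore form a semialgebraic set of dimension at most $s\mu(X^\star)$.

Now let $K$ vary, and include the tangent vectors by (15). The matrices $H$ of rank $s\ge1$ that are tangent vectors or differences $X-X^\star$ form a set of dimension at most

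$$s(k-s)+s\mu(X^\star)<sm.$$

For each such $H$, the equation $BH=0$ imposes $sm$ independent linear conditions on $B$. The pairs $(H,B)$ with $BH=0$ thus form a set of dimension less than $mD$, and its projection to the space of matrices $B$ is null. ∎

## VI. Proof of Theorem 2

A *representation* consists of complex vector spaces $\mathsf M_1,\dots,\mathsf M_N$ and, for each $i<N$, a list of $d_{i+1}$ linear maps $\mathsf M_i\to\mathsf M_{i+1}$. Subrepresentations are families of subspaces preserved by these maps. Homomorphisms are families of linear maps commuting with them. For dimension vectors, put

$$\langle\alpha,\beta\rangle=\sum_{i\le N}\alpha_i\beta_i-\sum_{i<N}d_{i+1}\alpha_i\beta_{i+1}.$$

Write $\beta\hookrightarrow r$ if every representation of dimension $r=(r_1,\dots,r_N)$ has a subrepresentation of dimension $\beta$.

The row spaces $\mathsf R_i$ form a representation $\mathsf R$, whose maps take slices in mode $i+1$. In suitable bases these maps are the matrices $X^\star_{i+1}(s)$, so $\mathsf R$ is generic when $X^\star$ is. The spaces (14) form its largest subrepresentation with last space $K^0$. By Lemma 5(a), for generic $X^\star$,

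$$\mu(X^\star)=\mu_0:=n_N+\max_{\beta\hookrightarrow r,\ \beta_N>0}\frac{\sum_{i<N}w_i\beta_i}{\beta_N}.\tag{16}$$

Moreover, $\beta\hookrightarrow r$ and $\beta_N=0$ force $\beta=0$.

### A. Proof of (8)

The lower bound was noted after (7). The upper bound follows by inserting the next lemma into (7).

**Lemma 1.** *For generic $X^\star$, every $K\subseteq\mathbb C^k$ and every $i\le N$,*

$$\frac{\beta_i(K)}{r_i}\le\frac{d^2}{d^2-1}\cdot\frac{\beta_N(K)}k.$$

*Proof.* The case $K=0$ is trivial. Otherwise the restricted tensor is nonzero, so $x_i=\beta_i/r_i<1$ for all $i$. Define

$$b_i=\min_{i\le l\le N}\Big\{\sum_{j=i}^l\beta_j(r_j-\beta_j)-\sum_{j=i}^{l-1}d_{j+1}\beta_j(r_{j+1}-\beta_{j+1})\Big\},\qquad u_i=\frac{b_i}{r_i(r_i-\beta_i)}.$$

The relation $\beta\hookrightarrow r$ passes to every interval of indices, so $b_i\ge0$ by Lemma 5(a). Hence $0\le u_i\le x_i$ and $u_N=x_N$. Put $\omega=d^2$. We claim that

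$$(\omega-1)x_i+u_i\le(\omega-1)x_{i+1}+u_{i+1}.\tag{17}$$

Iterating (17) gives $(\omega-1)x_i\le\omega x_N$, which is the lemma.

To prove (17), write $x=x_i$, $x'=x_{i+1}$, $u=u_{i+1}$, and

$$a=\frac{r_{i+1}^2}{r_i^2},\qquad z=\frac{d_{i+1}r_{i+1}}{r_i},\qquad\theta=\frac{1-x'}{1-x}.$$

Separating $l=i$ from $l>i$ in the definition of $b_i$ gives

$$u_i=x+\min\{0,\ \theta(au-zx)\}.\tag{18}$$

We have $a\le z$ by (5), and $a\le z^2/\omega$ by the definition of $d$. Slicing embeds $\mathsf S_i$ in $\mathsf S_{i+1}^{d_{i+1}}$, and it embeds $\mathsf R_i/\mathsf S_i$ in $(\mathsf R_{i+1}/\mathsf S_{i+1})^{d_{i+1}}$. Therefore $x\le zx'$ and $\theta z\ge1$.

*Case $x\le x'$.* It suffices to show $u_i\le u$. This is clear if $u\ge x$. If $u<x$, then (18) gives $u_i\le x+\theta z(u-x)\le u$.

*Case $x>x'$.* Put $\Delta=x-x'$ and $y=x/x'\le z$. We must show $u_i\le u-(\omega-1)\Delta$. Here $\theta>1$ and $u\le x'<x$, so (18) gives

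$$0\le u_i\le au-(z-1)x.$$

If $z\ge\omega$, the right-hand side is at most $u-(z-1)(x-u)\le u-(\omega-1)\Delta$.

If $z<\omega$, consider the convex function $\psi(t)=t^2u/\omega-(t-1)x$. Then

$$u_i\le\psi(z)\le\max\{\psi(y),\psi(\omega)\}.$$

We have $\psi(\omega)=u-(\omega-1)(x-u)\le u-(\omega-1)\Delta$. It remains to treat the case $0\le u_i\le\psi(y)=y(yu/\omega-\Delta)$. There $\Delta\le yu/\omega\le x/\omega$, so $y\le\omega/(\omega-1)$. Since $\omega\ge4$,

$$0\le\psi(y)\le\frac{\omega}{(\omega-1)^2}\big(u-(\omega-1)\Delta\big)\le u-(\omega-1)\Delta.\qquad∎$$

### B. Proof of Parts 1 and 2

Let $m<m_0$ and fix $B$. At a generic $X^\star$, the derivative of $X\mapsto BX$ on the manifold has its maximal rank. It has a kernel by Theorem 1. The constant rank theorem then gives a positive-dimensional family of solutions, which proves part 1.

Now let $m=m_0$, so that $k\le m\le D$. We first show that a generic $B$ is injective on the tangent space at a generic $X^\star$. For this step we may take $Q=k$.

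Define a representation $\mathsf P$ by $\mathsf P_i=\mathsf U_i^\perp$ for $i<N$ and $\mathsf P_N=\mathbb C^D$, with maps $v\mapsto v\otimes e_s$. With $\mathsf P_0=0$, we have

$$\mathsf P_i=(\mathsf P_{i-1}\otimes\mathbb C^{d_i})\oplus\mathsf W_i.\tag{19}$$

If $H\in\mathsf T$ and $v\in\mathsf P_i$, then $v^\top H^{\langle i\rangle}\in\mathsf R_i$. This is trivial for $i=N$. For $i<N$ it holds because $H^{\langle i\rangle}$ is tangent to the matrices of rank $r_i$. These maps commute with slicing, so $H$ defines a homomorphism $\mathsf P\to\mathsf R$, which is nonzero when $H\neq0$.

If $BH=0$, this homomorphism factors through the quotient $\mathsf P_B$ obtained by dividing $\mathsf P_N$ by the row space of $B$. When $B$ has rank $m$, the quotient has dimension vector

$$\alpha=(D_1-r_1,\dots,D_{N-1}-r_{N-1},\,D-m).$$

A generic representation $\mathsf M$ of dimension $\alpha$ is isomorphic to $\mathsf P_B$ for some complex $B$. Indeed, with $\mathsf M_0=0$, each map $\mathsf M_{i-1}\otimes\mathbb C^{d_i}\to\mathsf M_i$ has maximal rank. Its cokernel has dimension $w_i$ for $i<N$, and $\max\{0,n_N-m\}$ for $i=N$. Using (19), map each $\mathsf W_i$ onto a complement of the image. This defines a surjection $\mathsf P\to\mathsf M$ whose kernel has dimension vector $(0,\dots,0,m)$.

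For every $\beta\hookrightarrow r$, (16) gives

$$\langle\alpha,\beta\rangle=\sum_{i<N}w_i\beta_i+(n_N-m)\beta_N\le0.$$

Lemma 5(b) now shows that $\operatorname{Hom}(\mathsf M,\mathsf R)=0$ for a generic pair. Hence, for generic $X^\star$, some complex $B$ is injective on $\mathsf T$. Injectivity is the nonvanishing of a minor, so it holds for generic real $B$.

Return to general $Q$, fix a generic $B$, and let $n=\dim\mathbb X_{\boldsymbol r}$. The responses with infinitely many preimages in $\mathbb X_{\boldsymbol r}$ form a semialgebraic set of dimension less than $n$. The polynomial map from the factors to $BX$ has rank $n$ almost everywhere. The preimage of that set therefore has empty interior, and is null because it is semialgebraic. A generic $X^\star$ thus has only finitely many competitors $X\ne X^\star$. One more generic row $b^\top$ satisfies $b^\top(X-X^\star)\ne0$ for all of them. This proves part 2.

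### C. Proof of Parts 3 and 4

If $w_i=0$ for all $i<N$, then $\mu_0=n_N=p/k$. Otherwise let $j$ be the first index with $w_j>0$. Since $w_i=0$ means $r_i=d_ir_{i-1}$, the hypothesis gives $k\mid r_i$ for all $j\le i\le N$.

By (5), we can choose $\mathsf V_N=\mathbb C$ and subspaces $\mathsf V_i\subseteq\mathbb C^{d_{i+1}}\otimes\mathsf V_{i+1}$ of dimension $r_i/k$ for $j\le i<N$. Consider the spaces $\mathsf V_i\otimes\mathbb C^k$ with the slicing maps, extended arbitrarily to $i<j$. A subrepresentation with last space $\mathsf S$ lies in $\mathsf V_i\otimes\mathsf S$ for $i\ge j$. Every $\beta\hookrightarrow r$ therefore has $\beta_i\le r_i\beta_N/k$ for $i\ge j$. By (16), $\mu_0=p/k$, which is an integer. This proves part 3.

For part 4, fix an integer $a\ge1$. Take $N=2$, $M=1$, $d_2=d$, $d_3=k=da+1$ and $r_1=dk-a\le d_1$. The space $\mathsf R_1\subset\mathbb C^d\otimes\mathbb C^k$ has codimension $a$. The condition $\mathbb C^d\otimes v\subseteq\mathsf R_1$ consists of $da<k$ linear equations in $v$, so it has a nonzero solution. This gives $\beta=(d,1)$, and

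$$\mu_0\ge dr_1+d(d_1-r_1)=D.$$

On the other hand, $p/k=dr_1+(d_1-r_1)r_1/k$. As $d_1\to\infty$, the ratio $m_0/(p/k)$ tends to $dk/r_1$. This tends to $d^2/(d^2-1)$ as $a\to\infty$. The example in the introduction is $d=2$, $a=1$. ∎

## VII. Proof of Theorem 3

The rows of $X$ and $X^\star$ span at most $2k$ dimensions. After padding with zero columns and rotating on the right, we may assume that both lie in $\mathbb R^{D\times2k}$, with $X^\star$ fixed. We use only the rank constraints with $i\le N$, which right multiplication preserves.

Put $\lambda_i=\tau^2/\underline\sigma_i^2$. Then $\lambda_N\ge1$ and $r_i\underline\sigma_i^2\le\|X^\star\|_F^2\le k\tau^2$. Consequently,

$$r_i\le k\lambda_i,\qquad k\le\Lambda,\qquad N\le\sum_{i\le N}n_ir_i\le k\Lambda.\tag{20}$$

For $G_i\in\mathbb R^{n_i\times r_i}$, write $\widehat G_i=G_i\otimes I_{D/D_i}$. We also allow a last factor $\widehat G_{N+1}=G_{N+1}\in\mathbb R^{k\times2k}$. Set $G_{i:l}=\widehat G_i\cdots\widehat G_l$. With the frames (6) of $X^\star$, we have $X^\star=\tau L^\star_{1:N+1}$, where $\|L^\star_{N+1}\|\le1$.

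### A. Low-Rank Changes of the Factors

**Lemma 2.** *Let $X$ satisfy the rank constraints, $\|X\|\le2\tau$ and $\|X-X^\star\|_F\le2\rho$. Let $0<\epsilon\le\min\{1,\tau/\rho\}$ and $q_i=\lfloor64\lambda_i/\epsilon^2\rfloor$. There are factors*

$$G_i=L_i^\star+(J_{i-1}\otimes I)L_i^\star+S_i,\qquad 1\le i\le N+1,$$

*with $J_0=0$ and with the Kronecker factor omitted for $i=N+1$, such that:*

- *(a) $\operatorname{rank}J_i\le q_i$ and $\operatorname{rank}S_i\le2q_i$ for $i\le N$, and $\operatorname{rank}S_{N+1}\le q_N$;*
- *(b) all $\|J_i\|$ and $\|S_i\|$ are at most $7\vartheta$, where $\vartheta=\min\{1,\sqrt\Lambda\rho/\tau\}$;*
- *(c) $\|G_{i:l}\|\le16$ for all $i\le l$;*
- *(d) $\|\tau G_{1:N+1}-X\|\le3\epsilon\rho$.*

*Proof.* Take nested frames of $X$, rotated so that $A_i=U_i^\top U_i^\star$ satisfies $0\preceq A_i\preceq I$. Since $A_i=L_i^\top(A_{i-1}\otimes I)L_i^\star$, we can write

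$$(A_{i-1}\otimes I)L_i^\star=L_iA_i+F_i,\qquad L_i^\top F_i=0,\quad\|F_i\|\le1.\tag{21}$$

The projections $P_i=U_iU_i^\top\otimes I$ on $\mathbb R^D$ decrease with $i$ and fix $X$. The $i$-th unfolding of $(P_{i-1}-P_i)X^\star$ is $(U_{i-1}\otimes I)F_iU_i^{\star\top}X^{\star\langle i\rangle}$. Orthogonality gives

$$\sum_{i\le N}\underline\sigma_i^2\|F_i\|_F^2\le\|(I-P_N)X^\star\|_F^2\le4\rho^2.\tag{22}$$

Similarly,

$$\underline\sigma_i^2\operatorname{tr}(I-A_i^2)\le\|(I-P_i)X^\star\|_F^2\le4\rho^2.\tag{23}$$

Let $\widetilde A_i$ be $A_i$ with every eigenvalue below $1/2$ raised to $1/2$. Set $J_i=\widetilde A_i^{-1}A_i-I$. By (23), at most $16\rho^2/(3\underline\sigma_i^2)$ eigenvalues change. So $\widetilde A_i-A_i$ and $J_i$ have rank at most $q_i$, and they vanish unless $3\vartheta\ge1$. It follows that $\|J_i\|\le3\vartheta$ and $\|\widetilde A_i-A_i\|\le3\vartheta/2$.

Split $F_i=F_i'+F_i''$, where $F_i'$ keeps the $q_i$ largest singular values. Put $Z_i=F_i''\widetilde A_i^{-1}$ and $\widetilde L_i=L_i+Z_i$. Then $L_i^\top Z_i=0$, and (22) gives

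$$\sum_i\|Z_i\|^2\le4\sum_i\frac{\|F_i\|_F^2}{q_i+1}\le\frac{\epsilon^2\rho^2}{4\tau^2}\le\frac14.$$

Since $\|\widetilde L_i\|^2\le1+\|Z_i\|^2$, every product $\widetilde L_{i:l}$ with $l\le N$ has norm at most $2$. Consider the expansion

$$\widetilde L_{1:N}-L_{1:N}=\sum_iL_{1:i-1}\widehat Z_i\widetilde L_{i+1:N}.$$

The $i$-th term has its columns in the range of $P_{i-1}-P_i$. These ranges are mutually orthogonal, so

$$\|\widetilde L_{1:N}-L_{1:N}\|\le2\Big(\sum_i\|Z_i\|^2\Big)^{1/2}\le\epsilon\rho/\tau.\tag{24}$$

For $i\le N$, define $G_i=(\widetilde A_{i-1}^{-1}\otimes I)\widetilde L_i\widetilde A_i$. By (21), it has the required form with

$$S_i=(\widetilde A_{i-1}^{-1}\otimes I)\big(L_i(\widetilde A_i-A_i)-F_i'\big).$$

Since $\|F_i'\|\le2\vartheta$ by (21) and (22), this matrix satisfies (a) and (b).

For the last factor, write $U_N^\top X=\tau A_NL^\star_{N+1}+\Gamma$, where $\Gamma=U_N^\top(X-X^\star)$. Split $\Gamma=\Gamma'+\Gamma''$ at rank $q_N$. Then $\|\Gamma''\|\le\epsilon\rho/4$ and $\|\Gamma'\|\le\min\{3\tau,2\rho\}$. Define

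$$G_{N+1}=\widetilde A_N^{-1}(U_N^\top X-\Gamma'')/\tau.$$

It has the required form with $S_{N+1}=\widetilde A_N^{-1}\Gamma'/\tau$, which satisfies (a) and (b).

The inner matrices $\widetilde A_i$ cancel in every product $G_{i:l}$, which gives (c). Finally, $\tau G_{1:N+1}=\widetilde L_{1:N}(U_N^\top X-\Gamma'')$ and $X=L_{1:N}U_N^\top X$. Hence (24) gives (d). ∎

### B. Covering Numbers in the Spectral Norm

Let $\mathcal H$ be the set of normalized matrices $[H]_\tau/\|[H]_\tau\|_F$, where $H=X-X^\star\ne0$.

**Lemma 3.** *For $0<\epsilon\le1$, the covering numbers of $\mathcal H$ satisfy*

$$\log\mathcal N(\mathcal H,\|\cdot\|,\epsilon)\lesssim\Lambda\min\{k,\epsilon^{-2}\}\log(2\Lambda/\epsilon).$$

*Proof.* Put $\rho=\|[H]_\tau\|_F$. If $\rho>\tau/\epsilon$, then $[H]_\tau/\rho$ is within $\epsilon$ of zero. Otherwise take $\Phi$ from (9). Then $\operatorname{rank}\Phi\le\epsilon^{-2}$. Also $\|\tau\Phi/\rho\|\le1$, because $\Phi\ne0$ forces $\rho\ge\tau$.

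The matrix

$$X'=X(I-\Phi)=X^\star(I-\Phi)+[H]_\tau$$

satisfies the rank constraints, $\|X'\|\le2\tau$ and $\|X'-X^\star\|_F\le2\rho$. Apply Lemma 2 to $X'$, and put $\Theta_i=(\tau/\rho)(G_i-L_i^\star)$. By telescoping, $[H]_\tau/\rho$ is within $3\epsilon$ of

$$\sum_{i=1}^{N+1}L^\star_{1:i-1}\widehat\Theta_iG_{i+1:N+1}+L^\star_{1:N+1}\frac{\tau\Phi}\rho.\tag{25}$$

Regard $J_i$, $S_i$, $\tau J_i/\rho$, $\tau S_i/\rho$ and $\tau\Phi/\rho$ as separate parameters. They determine (25), and each has norm at most $7\sqrt\Lambda$.

Perturb each parameter by at most $\eta\le1/N$. Each $G_i$ and $\Theta_i$ then changes by at most $2\eta$. Expanding the perturbed product and using (c), each $G_{i:l}$ changes by at most $16((1+32\eta)^{N+1}-1)\lesssim N\eta$. Thus (25) changes by $O(N^2\sqrt\Lambda\,\eta)$. This is at most $\epsilon$ for $\eta=c\epsilon/(N^2\sqrt\Lambda)$.

By Lemma 7(a) and (20), the product of $\eta$-nets for all the parameters has logarithmic size at most

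$$C\sum_{i\le N}n_i\min\{q_i,r_i\}\log(CN^2\Lambda/\epsilon)\lesssim\Lambda\min\{k,\epsilon^{-2}\}\log(2\Lambda/\epsilon).$$

The term $i=N$ absorbs the contributions of $S_{N+1}$ and $\Phi$. Rescaling $\epsilon$ by a constant completes the proof. ∎

Splitting the entropy integral at $k^{-1/2}$ and using $k\le\Lambda$, we obtain

$$\int_0^1\sqrt{\log\mathcal N(\mathcal H,\|\cdot\|,\epsilon)}\,d\epsilon\lesssim\sqrt{\Lambda\log(2\Lambda)}\,\log(2k).$$

Lemma 6 now proves Theorem 3. ∎

## VIII. Proof of Theorem 4

We first bound the noise term without the RIP.

**Lemma 4.** *Let $m\ge k$. With probability at least $1-3e^{-\bar p}$, every $H\in\mathbb X_{2\boldsymbol r}$ satisfies:*

- *(a) $\langle E,BH\rangle\lesssim\gamma\big(\sqrt{m\operatorname{rank}H}+\sqrt{\bar p}\big)\|BH\|_F$, where $\operatorname{rank}H$ is the matrix rank;*
- *(b) $\langle E,BH\rangle\lesssim\gamma\sqrt{m\bar p}\,\|H\|_F$, provided that $\|BH\|_F\le2\sqrt m\|H\|_F$.*

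*Proof.* Assume $\|H\|_F=1$. Orthogonalize $H$ from both ends toward its $N$-th factor, and pad the factors with zeros. This gives $H=FW$ with $F\in\mathcal C\subset\mathbb R^{D\times2k}$ and $W\in\mathcal W\subset\mathbb R^{2k\times Q}$. Here $\mathcal W$ consists of trains of $M$ contractions. The set $\mathcal C$ consists of trains of $N-1$ contractions followed by a factor of Frobenius norm at most one. Moreover, $\|BF\|_F=\|BH\|_F$ and $\operatorname{rank}F=\operatorname{rank}H$. Lemma 7(b) gives nets of logarithmic size $O(\bar p)$ for both sets.

Let $\mathcal F\subset\mathbb R^{m\times2k}$ be a symmetric set of Frobenius radius $R_0$, independent of $E$. Let $w(\mathcal F)=\mathbb E_G\sup_{Z\in\mathcal F}\langle G,Z\rangle$, where $G$ is standard Gaussian.

For a fixed contraction $W$, consider $f(W)=\sup_{Z\in\mathcal F}\langle E,ZW\rangle$. Its mean is at most $\gamma w(\mathcal F)$ by the Sudakov–Fernique inequality. It is $R_0$-Lipschitz in $E$ and is a seminorm in $W$. Gaussian concentration and the net for $\mathcal W$ give

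$$\sup_{W\in\mathcal W}f(W)\lesssim\gamma\big(w(\mathcal F)+R_0\sqrt{\bar p}\big)\tag{26}$$

with probability at least $1-e^{-2\bar p}$.

For (a), let $\mathcal F$ consist of the matrices of rank at most $s$ in the Frobenius unit ball. Then $w(\mathcal F)\le\sqrt s\,\mathbb E\|G\|\lesssim\sqrt{sm}$. Take a union bound over $s\le2k\le e^{\bar p}$.

For (b), condition on $B$ and take $\mathcal F=\{BF:F\in\mathcal C,\ \|BF\|_F\le2\sqrt m\}$. Then

$$w(\mathcal F)\le\overline w(B):=\mathbb E_G\sup_{F\in\mathcal C}\langle B,GF^\top\rangle.$$

For fixed $G$, each variable $\langle B,GF^\top\rangle$ has subgaussian norm $O(\|G\|)$. The net for $\mathcal C$ bounds the $L^{\bar p}$ norm of their supremum by $C\|G\|\sqrt{\bar p}$. By Minkowski's inequality, $\|\overline w(B)\|_{L^{\bar p}}\lesssim\sqrt{m\bar p}$. By Markov's inequality, $\overline w(B)\lesssim\sqrt{m\bar p}$ with probability at least $1-e^{-\bar p}$. Now apply (26). ∎

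We work on the events of Theorem 3 and Lemma 4. Put $H=\widehat X-X^\star$, $a=\|BH\|_F$ and $\rho=\|[H]_\tau\|_F$. By (9) and (11), $\sqrt m\,\rho\le\sqrt2\,a$.

Write $H=[H]_\tau+H\Phi$. The row and column spaces of both summands lie in those of $H$, so both summands belong to $\mathbb X_{2\boldsymbol r}$. Lemma 4(b) applies to the first, by (11). Lemma 4(a) applies to the second, which has rank at most $\rho^2/\tau^2$ and satisfies $\|BH\Phi\|_F\le a$. Since $g(\widehat X)\le g(X^\star)$,

$$a^2\le2\langle E,BH\rangle\lesssim\gamma\sqrt{m\bar p}\,\rho+\gamma\Big(\frac{\sqrt m\,\rho}\tau+\sqrt{\bar p}\Big)a\lesssim\gamma\sqrt{\bar p}\,a+\frac\gamma\tau a^2.$$

The last term is absorbed because $\tau\ge C\gamma$. Hence $a\lesssim\gamma\sqrt{\bar p}$, which gives (12). If $\rho<\tau$, no singular value of $H$ exceeds $\tau$, so $[H]_\tau=H$. ∎

## IX. Proof of Theorem 5

Letting $X\to X^\star$ in (11) shows that $B/\sqrt m$ is an isometry with constant $1/20$ on the tangent space at $X^\star$. We also need a crude upper bound. The columns of any $Z\in\mathbb X_{4\boldsymbol r}$ are trains with $O(k\Lambda)$ parameters, by (20). Lemma 7(b) and subgaussian concentration give, with probability at least $1-e^{-m}$,

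$$\|BZ\|_F\lesssim\big(\sqrt m+\sqrt{k\Lambda\log(2N)}\big)\|Z\|_F\lesssim\sqrt{km}\,\|Z\|_F\quad\text{for all }Z\in\mathbb X_{4\boldsymbol r}.\tag{27}$$

Put $n=N+M$. Let $X\in\mathbb X_{\boldsymbol r}$, $H=X-X^\star$ and $h=\|H\|_F\le R$. Then $X$ has ranks exactly $\boldsymbol r$. Let $P_i$ and $P_i'$ act on the $i$-th unfolding by projecting onto the column and row spaces of $X^{\langle i\rangle}$, with $P_0=I$. By [17],

$$\mathcal P_X=\sum_{i<n}(P_{i-1}-P_i)P_i'+P_{n-1}.$$

Each $P_i$ and $P_i'$ is within $h/\underline\sigma$ of its counterpart at $X^\star$. Hence $\|\mathcal P_X-\mathcal P_{X^\star}\|\le3nh/\underline\sigma$.

For a unit tangent vector $\xi$ at $X$, apply (27) to $\xi-\mathcal P_{X^\star}\xi$. If the constant in $R$ is small enough, this gives

$$\big|\,\|B\xi\|_F^2/m-1\,\big|\le1/10.\tag{28}$$

Next, consider

$$H_\perp:=(I-\mathcal P_X)H=-\sum_{i<n}(I-P_i')(P_{i-1}-P_i)X^\star.$$

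The rows of the $i$-th unfolding of $(P_{i-1}-P_i)X^\star$ lie in the row space of $X^{\star\langle i\rangle}$. The $i$-th term therefore has norm at most $(h/\underline\sigma)\|(P_{i-1}-P_i)H\|_F$. The terms are orthogonal, so $\|H_\perp\|_F\le h^2/\underline\sigma$. Also $H_\perp\in\mathbb X_{4\boldsymbol r}$.

The error of (13) before the TT-SVD equals

$$H_\perp+\mathcal P_X\Big(I-\frac{B^\top B}m\Big)\mathcal P_XH-\frac1m\mathcal P_XB^\top BH_\perp+\frac1m\mathcal P_XB^\top E.$$

By (27), (28) and Lemma 4(b), its norm is at most

$$\frac h{10}+\frac{C\sqrt k\,h^2}{\underline\sigma}+C\gamma\sqrt{\bar p/m}\le\frac h4+C\gamma\sqrt{\bar p/m}.$$

By Lemma 8, the TT-SVD at most doubles this error. The noise condition keeps the next iterate within distance $R$ of $X^\star$, and induction completes the proof. ∎

## X. Technical Tools Used in Proofs

**Lemma 5** (Schofield [11, Section 3 and Theorem 5.4]). *Use the notation of Section VI.*

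- *(a) On a nonempty Zariski open set of representations of dimension $r$, the dimension vectors of subrepresentations are exactly the $\beta\hookrightarrow r$. Each satisfies $\langle\beta,r-\beta\rangle\ge0$.*
- *(b) On a nonempty Zariski open set of pairs $(\mathsf M,\mathsf R)$ of dimensions $(\alpha,r)$, we have $\dim\operatorname{Hom}(\mathsf M,\mathsf R)=\max_{\beta\hookrightarrow r}\langle\alpha,\beta\rangle$.*

Part (b) combines Schofield's formula $\operatorname{ext}(\alpha,r)=\max_{\beta\hookrightarrow r}(-\langle\alpha,r-\beta\rangle)$ with the identity $\hom(\alpha,r)-\operatorname{ext}(\alpha,r)=\langle\alpha,r\rangle$.

**Lemma 6** ([14, Theorem 3.1 and (2.1)], applied to the matrices $m^{-1/2}I_m\otimes H^\top$). *Let $B$ be as in Theorem 3, and let $\mathcal H$ be a set of matrices of unit Frobenius norm. Put $\mathcal I=\int_0^1\sqrt{\log\mathcal N(\mathcal H,\|\cdot\|,\epsilon)}\,d\epsilon$. If $\delta\in(0,1)$ and $m\ge C\delta^{-2}(1+\mathcal I^2)$, then*

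$$\sup_{H\in\mathcal H}\big|\,\|BH\|_F^2/m-1\,\big|\le\delta$$

*with probability at least $1-2e^{-c\delta^2m}$.*

**Lemma 7** (Standard net bounds; for (b), compare [1]).

- *(a) For $\eta\le R_0$, the $a\times b$ matrices of rank at most $q$ and spectral norm at most $R_0$ have a spectral $\eta$-net of logarithmic size $O(q(a+b)\log(2R_0/\eta))$.*
- *(b) Let $\mathcal C$ be the image of a product of $\ell$ unit balls, of total dimension $n$, under a multilinear map. There is a subset $\mathcal C_0\subset\mathcal C$ with $\log|\mathcal C_0|\lesssim n\log(2\ell)$ such that $\sup_{\mathcal C}f\le2\max_{\mathcal C_0}f$ for every seminorm $f$.*

*Proof.* For (a), write the matrix as a product of an $a\times q$ and a $q\times b$ matrix, each of norm at most $\sqrt{R_0}$, and use volumetric nets for both. For (b), take a $1/(2\ell)$-net of each ball. Replacing one argument at a time gives $\sup_{\mathcal C}f\le\max_{\mathcal C_0}f+\frac12\sup_{\mathcal C}f$. ∎

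**Lemma 8** ([18, Lemma 26], in the form quoted in [1]). *If $X^\star$ has order $n$ and TT ranks $\boldsymbol r$, and $500n\|Z\|_F\le\underline\sigma$, then*

$$\|\mathrm{SVD}^{tt}_{\boldsymbol r}(X^\star+Z)-X^\star\|_F^2\le\|Z\|_F^2+600n\|Z\|_F^3/\underline\sigma.$$
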